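# Sensors per Actuator, Not per Bus: Near-Optimal Feedback Optimization of Linearized Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many real-time sensors feedback optimization needs to perform almost as well as with full state measurement. We consider a linearized grid with $k$ controllable set-points, a convex cost and soft voltage constraints, and study the expected cost lost against the full-information optimum. We prove that $O(k/\varepsilon)$ voltage sensors reduce this loss to a fraction $\varepsilon$ of its worst-case value without sensors, for any topology and any number of buses. With exact readings, this holds for the usual quadratic penalty and arbitrarily distributed bounded loads. Up to a factor $\log(1/\varepsilon)$, it also holds for every convex Lipschitz penalty and log-concave loads. For Gaussian loads, a smooth penalty and a smooth strongly convex cost, a Kalman filter with one modified projected gradient step per sample attains such a bound, up to terms for sensor noise and load drift. For the quadratic penalty, the order $k/\varepsilon$ is optimal. In contrast, inserting the state estimate into the penalty can require sensors at more than a quarter of the buses, even with one actuator.

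## I. Introduction

A distribution grid may serve thousands of customers, while its operator controls a few inverters or regulators and receives a few measurements in real time. The voltage limits nevertheless apply to every customer. Since real-time sensors and their communication links are expensive, it matters whether their number has to grow with the size of the grid, or only with the number of controlled devices.

Online feedback optimization updates the set-points with gradient steps evaluated at the measured grid state [2]. Picallo, Bolognani and Dörfler [1] replaced the full state measurement with a Kalman filter, and bounded the resulting stochastic error for a linearized grid made observable by pseudo-measurements. Later work covers primal-dual controllers [3] and nonlinear power flow solvers in the loop [4].

However, these works take the measurements as given and bound the optimization error through the estimation error. This route is expensive, because the number of sensors needed for a fixed estimation error can grow linearly with the system size [5]. Recent methods select meters that certify voltage limits on a given feeder [6], but do not address the cost of control. The closest size-independent guarantees come from learning theory:

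- In active regression with $k$ unknowns, $O(k/\varepsilon)$ observations give relative error $\varepsilon$ for least squares [7], with extensions to $\ell_p$ and Huber losses [8]. For the absolute value loss and arbitrary data, order $k/\varepsilon^2$ is necessary [9]. These losses have no dead band, whereas voltage penalties do.
- Exp-concave learning [10] gives rates of order $k/m$ from $m$ samples. For a quadratic penalty, their scale is set by the largest violation that a feasible set-point can cause, rather than by the load uncertainty. They do not cover exact penalties.

Therefore, in this paper we bound the lost cost directly, without reconstructing the state. The main contribution is that $m$ sensors bring the worst-case loss down by a factor of order $k/m$ on every linearized grid. Theorem 1 proves this for exact readings, either with the quadratic penalty and arbitrary bounded loads or, up to a logarithm, with Lipschitz penalties and log-concave loads. Theorem 2 closes the loop for Gaussian loads, smooth costs and noisy sensors. Its controller uses the error covariance inside the penalty, a direction that [1] left for future work. Theorem 3 shows, for the quadratic penalty, that the factor $k/m$ cannot be improved and that the controller of [1] does not attain it.

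Section II sets up the model and the performance measure. Section III presents the sensor placements and the controllers. Section IV analyses a test case that yields the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Distribution Grid Model

As in [1], we use a linear approximation of the power flow equations:

$$V=Bu+d. \tag{1}$$

Here $V\in\mathbb R^n$ collects the voltage magnitudes and $u\in\mathbb R^k$ the controllable set-points. The sensitivity matrix $B$ is known and has rows $b_i^T$. The random vector $d$ is the voltage profile produced by the uncontrollable loads. In the notation of [1], $u=S_c$ and $d=V_0+B_lS_l$. Each $d_i$ has a finite standard deviation $\sigma_i$. We assume no structure on $B$, so the grid may be radial or meshed, balanced or unbalanced.

### B. Problem Setup

With full information, the operator would solve

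$$v(d)=\min_{u\in\mathcal F}J(u,d),\qquad J(u,d)=f(u)+g(Bu+d), \tag{2}$$

where

- $\mathcal F\subset\mathbb R^k$ is the nonempty, compact and convex set of available set-points;
- $f$ is a continuous convex operating cost;
- $g(V)=\sum_{i=1}^n g_i(V_i)$ is a convex penalty on the voltages.

Two families of penalties are of particular interest. The *quadratic penalty*, used in [1], is

$$g_i(V_i)=\tfrac{\rho}{2}\,\mathrm{dist}\big(V_i,[V_{\min},V_{\max}]\big)^2, \tag{3}$$

where either limit may be infinite. A *Lipschitz penalty* has convex $\rho$-Lipschitz terms $g_i$. The main example is the exact penalty $\rho\,\mathrm{dist}(V_i,[V_{\min},V_{\max}])$.

The *loss* of a set-point $u$ is

$$R(u,d)=J(u,d)-v(d)\ge 0. \tag{4}$$

Without sensors, one can apply the optimum $u_0$ for the mean $\mathbb E[d]$. Since $v$ is convex, $\mathbb E[v(d)]\ge v(\mathbb E[d])$. Hence, for the two families respectively,

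$$\mathbb E[R(u_0,d)]\le\frac\rho2\sum_i\sigma_i^2,\qquad \mathbb E[R(u_0,d)]\le\rho\sum_i\sigma_i. \tag{5}$$

These are the worst-case losses without sensors, up to a constant factor. They already occur for $k=1$, when $f=0$, $V_{\min}=V_{\max}$, and all buses share one Gaussian or uniform disturbance that the actuator could cancel. We use them as the reference scale.

### C. Online Feedback Optimization

The controller of [1] inserts an estimate $\hat V_{(t)}$ into a projected gradient step of size $\alpha$:

$$u_{(t+1)}=\Pi_{\mathcal F}\Big[u_{(t)}-\alpha\big(\nabla f(u_{(t)})+B^T\nabla g(\hat V_{(t)})\big)\Big]. \tag{6}$$

We call (6) the *plug-in controller*.

### D. Measurements

A placement is a list of $m\ge k$ buses, with repetitions allowed. A sensor at bus $i$ reads $V_i$. Since $B$ and the applied set-point are known, this amounts to reading $d_i$. Pseudo-measurements enter only as prior knowledge on $d$, and we do not assume observability.

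## III. Sensor Placement for Feedback Optimization

### A. General Load Distributions

We first consider one snapshot with exact readings $y$. The best possible controller is

$$\hat u(y)\in\arg\min_{u\in\mathcal F}\ f(u)+\mathbb E\big[g(Bu+d)\mid y\big]. \tag{7}$$

It averages the penalty over the voltages that it cannot see. The plug-in controller evaluates the penalty at their average instead.

**Assumption 1.** One of the following holds.

- (a) The penalty is (3), and $|d_i-c_i|\le s_i$ almost surely for known $c_i$ and $s_i>0$. The joint law of $d$ is otherwise arbitrary.
- (b) The penalty is Lipschitz, and the law of $d$ is log-concave.

Case (a) allows discrete, multimodal and arbitrarily correlated loads. Case (b) holds whenever the load vector is log-concave, because affine maps preserve this property. Examples are Gaussian loads, possibly truncated to their connection limits, and independent uniform or exponential loads.

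**Theorem 1.** *Draw the $m$ sensor locations independently of each other and of $d$, and apply (7). Expectations are over the placement and the loads.*

*(a) Under Assumption 1(a), choose bus $i$ with probability proportional to $s_i^2$. Then*

$$\mathbb E[R(\hat u,d)]\le 72\,\frac km\,\rho\sum_i s_i^2. \tag{8}$$

*(b) Under Assumption 1(b), choose bus $i$ with probability proportional to $\sigma_i$. Then, for a universal constant $C$,*

$$\mathbb E[R(\hat u,d)]\le C\,\frac km\Big(1+\log\frac mk\Big)\rho\sum_i\sigma_i. \tag{9}$$

*Suppose in addition that the conditional standard deviation of $d_i$, given any subset of the coordinates of $d$, is almost surely at most $s_i>0$. Then probabilities proportional to $s_i$ give*

$$\mathbb E[R(\hat u,d)]\le 192\,\frac km\,\rho\sum_i s_i. \tag{10}$$

For Gaussian loads, (10) holds with $s_i=\sigma_i$. In every case, some deterministic placement is at least as good as the random one.

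Comparing with (5), the number of sensors needed for a given relative reduction does not depend on $n$. The random placement does not use the topology, the location of the actuators, their costs or the load correlations.

The state may remain largely unknown. The proof shows that, as long as the loss is large, a randomly chosen bus carries information about a near-optimal set-point. That set-point has only $k$ coordinates, so this information is soon exhausted.

The controller (7) uses the law of $d$. For the quadratic penalty, intervals are enough, and they may even be wrong.

**Corollary 1.** *Take the penalty (3), intervals $[c_i-s_i,c_i+s_i]$ and the placement of Theorem 1(a). For every $\vartheta>0$ there is a controller $\tilde u$, which uses no load distribution, with the following property. Let $d\in\mathbb R^n$ be arbitrary, and let $\tilde d_i$ be the value that a sensor at bus $i$ would report, clipped to its interval. If $d$ and $\tilde d$ do not depend on the placement, then, in expectation over the placement alone,*

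$$\sqrt{\mathbb E[R(\tilde u,d)]}\le\Big(72\,\frac km\,\rho\sum_i s_i^2\Big)^{1/2}+\sqrt{\rho/2}\,\|d-\tilde d\|_2+\vartheta. \tag{11}$$

Thus biased pseudo-measurements do not affect the bound while $d$ stays within the intervals. Excursions outside them and sensor errors enter only through $\|d-\tilde d\|_2$.

*Remark 1.* Theorem 1 and Corollary 1 concern the information that sensors provide. We make no claim on the computational cost of their controllers. The next subsection gives an explicit online scheme.

### B. Dynamic State Estimation and Projected Gradient Descent

**Assumption 2.**

1. The cost $f$ is $\eta$-strongly convex on $\mathbb R^k$, with $\eta>0$, and has an $L_f$-Lipschitz gradient.
2. The penalty $g$ is convex and has an $L$-Lipschitz gradient.
3. The process $d_{(t)}\sim\mathcal N(\bar d,\Sigma)$ is stationary, with $d_{(t+1)}-\bar d=a(d_{(t)}-\bar d)+\omega_{(t+1)}$. Here $0\le a<1$, and $\omega$ is white Gaussian noise with covariance $\Sigma_l=(1-a^2)\Sigma$.
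4. Each sensor adds independent white Gaussian noise of variance $r>0$.

The first two conditions are those of [1]. The third replaces its random walk with loads that revert to their forecast $\bar d$, which keeps the unobserved voltages at finite variance. No rank condition is imposed. We write

$$\Lambda=L_f+L\|B\|_2^2,\qquad \chi=\Lambda/\eta,\qquad \delta^2=\mathbb E\|d_{(t+1)}-d_{(t)}\|_2^2=2(1-a)\,\mathrm{tr}\,\Sigma .$$

In steady state, the Kalman filter gives the law $\mathcal N(\hat d_{(t+1)},P)$ of $d_{(t+1)}$ given all readings up to time $t$. Define $g_P(V)=\mathbb E[g(V+P^{1/2}Z)]$, with $Z$ standard Gaussian. We replace (6) with

$$u_{(t+1)}=\Pi_{\mathcal F}\Big[u_{(t)}-\tfrac1\Lambda\big(\nabla f(u_{(t)})+B^T\nabla g_P(Bu_{(t)}+\hat d_{(t+1)})\big)\Big]. \tag{12}$$

For the penalty (3), this gradient is explicit and uses only the diagonal of $P$. With $\tau_i=\sqrt{P_{ii}}$ and $\Psi(x)=\mathbb E[(x+Z_1)_+]$,

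$$\frac{\partial g_P}{\partial V_i}=\rho\,\tau_i\Big[\Psi\Big(\frac{V_i-V_{\max}}{\tau_i}\Big)-\Psi\Big(\frac{V_{\min}-V_i}{\tau_i}\Big)\Big],$$

understood as a limit if $\tau_i=0$.

**Theorem 2.** *Under Assumption 2, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, and fix an integer $0\le j<m$. There is a placement of $m$ sensors, depending only on $\Sigma$, $r$, $m$ and $j$, such that (12) satisfies, from any $u_{(0)}\in\mathcal F$,*

$$\limsup_{t\to\infty}\mathbb E\big[R(u_{(t)},d_{(t)})\big]\le\frac{k}{(\sqrt m-\sqrt j)^2}\cdot\frac L2\Big(\sum_{i>j}\lambda_i+nr\Big)+3\chi^2L\delta^2. \tag{13}$$

For $j=0$, the first term equals $\frac km\cdot\frac L2\sum_i(\sigma_i^2+r)$. For the penalty (3) and small sensor noise, this is $k/m$ times the bound in (5). Larger values of $j$ remove the dominant voltage modes from the bound, which helps on long feeders. The second term accounts for the one-sample delay and for taking a single gradient step. It vanishes under fast sampling, as $a\to1$. The placement comes from a greedy rule given in Appendix C.

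## IV. Test Case

We now analyse a family of radial grids on which the loss can be bounded from below.

### A. Settings

- **System.** There are $k$ regulators. Each sets the voltage of a busbar that feeds $p$ customers through separate, identical lines. We count the $n=kp$ customer buses.
- **Voltages.** Measured from a reference value, the voltage of customer $i$ is that of its busbar plus $d_i$.
- **Loads.** The $d_i$ are independent, and are either all $\mathcal N(0,\sigma^2)$ or all uniform on $\{-\sigma,\sigma\}$. When they vary in time, they are independent stationary processes with these marginals.
- **Measurements.** The $m$ sensors may be placed anywhere, and may be noise-free.

### B. Results

**Theorem 3.** *Consider this test case with the penalty (3) and a sufficiently large actuator range $\bar u$.*

*(a) Let $p=\lceil 2m/k\rceil$, $f=0$, $V_{\min}=V_{\max}=0$ and $\mathcal F=[-\bar u,\bar u]^k$. For every placement and every controller,*

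$$\mathbb E[R(u,d)]\ge\frac1{12}\,\frac km\,\rho n\sigma^2. \tag{14}$$

*(b) Let $k=1$, $V_i=d_i-u$, $\mathcal F=[0,\bar u]$, $f(u)=\rho nu^2/2$, $V_{\max}=0$ and $V_{\min}=-\infty$. Run (6) with $0<\alpha\le1/(\rho n)$, taking as $\hat V_{(t)}$ the exact conditional mean of the voltages given the readings. If $m\le n/4$, then*

$$\liminf_{t\to\infty}\mathbb E\big[R(u_{(t)},d_{(t)})\big]\ge\rho n\sigma^2/220. \tag{15}$$

Part (a) shows that the factor $k/m$ is optimal up to a constant, both in (8) and in (13) with $j=0$.

Part (b) shows that the change from (6) to (12) matters. With a quarter of the buses metered and an optimal estimator, the plug-in controller still loses a constant fraction of (5). On the same grid with Gaussian loads, the controller (7) loses at most $\rho\sigma^2/2$ without any sensor, by Lemma 5 in Appendix C. The ratio grows linearly with $n$. The plug-in controller treats every unmetered customer as being within limits, although a predictable fraction of them is not.

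## V. Conclusions

For linearized grids with soft constraints, and under Assumption 1 or 2, the number of sensors needed for near-optimal operation is governed by the number of actuators. Neither observability nor an accurate state estimate is required. The controller must, however, account for the voltages that it cannot see, and in the Gaussian case it suffices to smooth the penalty with the Kalman covariance.

The guarantees are additive and scale with the penalty weight, so they do not certify that every bus is within limits. They also require a known matrix $B$. Open directions include the nonlinear power flow equations and an efficient implementation of Corollary 1.

## Appendix A: Proof of Theorem 1

We first reduce the theorem to a condition on a single bus. The reduction combines three known ideas: revealing random coordinates [11], charging the loss to the information gained about the decision [12], and Gibbs distributions with a localized reference measure [13], [14].

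Let $h:\mathbb R\to\mathbb R$ be convex, let $z\sim\nu$, and put $G(x)=\mathbb E[h(x+z)]$. For $x,x'\in\mathbb R$ define

$$\xi(z)=h(x+z)-h(x'+z)-G(x)+G(x'),$$
$$D=G(x')-G(x)-G'(x;x'-x)\ge0,$$

where $G'(\cdot\,;\cdot)$ is the directional derivative. We call $(h,\nu)$ *$\kappa$-regular* if

$$\kappa\log\mathbb E\big[e^{\xi(z)/\kappa}\big]\le D/2\qquad\text{for all }x,x'. \tag{16}$$

This holds trivially if $\nu$ is a point mass. For $S\subset\{1,\dots,n\}$, let $\nu_{i,S}$ be the conditional law of $d_i$ given $d_S$.

### A. From One Bus to the Whole Grid

**Lemma 1.** *Let $\kappa_i>0$ and $\zeta_i\ge0$, with sums $K$ and $\zeta$. Suppose that for all $i$ and $S$ the pair $(g_i,\nu_{i,S})$ is $\kappa_i$-regular outside an event $E_{i,S}$ determined by $d_S$, and that*

$$\mathbb E\Big[\mathbf 1_{E_{i,S}}\sup_{x,x'}|\xi(d_i)|\Big]\le\zeta_i .$$

*If the sensors are drawn with probabilities $\kappa_i/K$, then $\mathbb E[R(\hat u,d)]\le 6kK/m+2\zeta$.*

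*Proof.* Integrals over $\mathcal F$ use the Lebesgue measure of its affine hull, whose dimension is at most $k$. All expected costs are finite, because $\mathcal F$ is compact and our penalties grow at most quadratically.

*Step 1: a randomized optimum.* Put $\beta=m/(3K)$ and $Z_d(\beta)=\int_{\mathcal F}e^{-\beta R(u,d)}du$. Given $d$, draw $U$ with density $\pi_d=e^{-\beta R(\cdot,d)}/Z_d(\beta)$, independently of the placement.

Let $u^*$ be optimal for $d$. Convexity gives $R(u^*+\theta(u-u^*),d)\le\theta R(u,d)$ for $0<\theta\le1$. A change of variables then gives the first inequality in

$$Z_d(\theta\beta)\le\theta^{-k}Z_d(\beta),\qquad \mathbb E[R(U,d)\mid d]\le k/\beta. \tag{17}$$

The second follows by differentiating the logarithm of the first at $\theta=1$, where equality holds.

Let $Y_j$ consist of the first $j$ locations and readings. Let $F_j(u)=\mathbb E[J(u,d)\mid Y_j]$, with minimizer $\hat u_j$. Define

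$$\Delta_j=\mathbb E[F_j(\hat u_j)-v(d)],\qquad A_j=\mathbb E[F_j(U)-v(d)],\qquad I_j=I(U;d\mid Y_j),$$

where $I$ is mutual information and $F_j(U)$ is the function $F_j$ evaluated at $U$. For $j\le m$ we have $A_j\ge\Delta_j\ge\Delta_m=\mathbb E[R(\hat u,d)]$. The next location is independent of $(U,d,Y_j)$, so the chain rule gives

$$I_j=I_{j+1}+\sum_i\frac{\kappa_i}{K}\,I(U;d_i\mid Y_j). \tag{18}$$

*Step 2: the remaining information is small.* Fix $0<\theta\le1$, and let $q_j$ be the density on $\mathcal F$ proportional to $e^{-\theta\beta F_j}$. Then

$$\begin{aligned}
I_j&\overset{a)}{\le}\mathbb E\log\frac{\pi_d(U)}{q_j(U)}\\
&\overset{b)}{\le}-\mathbb E\log Z_d(\beta)+\theta\beta\,\mathbb E[F_j(U)]+\mathbb E\log\int_{\mathcal F}e^{-\theta\beta F_j}\\
&\overset{c)}{\le}\mathbb E\log\frac{Z_d(\theta\beta)}{Z_d(\beta)}+\theta\beta A_j\ \overset{d)}{\le}\ k\log\frac1\theta+\theta\beta A_j .
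\end{aligned} \tag{19}$$

In a) we replace the conditional law of $U$ given $Y_j$ by $q_j$, which adds a relative entropy. In b) we use $R\ge0$. In c) we apply Jensen's inequality, given $Y_j$, to the convex functional $F\mapsto\log\int e^{-\theta\beta F}$. In d) we use (17). In particular, $I_j$ is finite.

*Step 3: a large loss makes the next sensor informative.* Given $Y_j$, let $\xi_i$ and $D_i$ be the quantities in (16) for $h=g_i$, the conditional law of $d_i$, $x=b_i^T\hat u_j$ and $x'=b_i^TU$. Then

$$\begin{aligned}
A_j-\frac k\beta&\overset{a)}{\le}\mathbb E[F_j(U)-J(U,d)]\overset{b)}{=}\sum_i\mathbb E[\xi_i(d_i)]\\
&\overset{c)}{\le}\sum_i\Big(\tfrac12\mathbb E[D_i]+\kappa_iI(U;d_i\mid Y_j)+\zeta_i\Big)\\
&\overset{d)}{\le}\tfrac12(A_j-\Delta_j)+K(I_j-I_{j+1})+\zeta .
\end{aligned}$$

In a) we use (17). In b) we use that $\hat u_j$ is determined by $Y_j$, so the terms of $\xi_i$ involving $x$ have zero mean.

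In c), outside the exceptional event, we combine (16) with the Donsker–Varadhan inequality

$$\mathbb E_{\nu'}[\xi]\le\kappa\,\mathrm{KL}(\nu'\|\nu)+\kappa\log\mathbb E_\nu[e^{\xi/\kappa}].$$

Here $\nu$ and $\nu'$ are the laws of $d_i$ given $Y_j$ and given $(Y_j,U)$. The exceptional event contributes at most $\zeta_i$.

In d) we use (18) and $\sum_iD_i\le F_j(U)-F_j(\hat u_j)$. The latter holds because $f$ is convex and $F_j'(\hat u_j;U-\hat u_j)\ge0$. Rearranging,

$$A_j+\Delta_j\le 2k/\beta+2\zeta+2K(I_j-I_{j+1}). \tag{20}$$

*Step 4: conclusion.* Suppose that $\Delta_m>2k/\beta+2\zeta$. Put $a_j=\beta A_j/k$ and $x_j=I_j/k$. For $j<m$, the inequality $A_j\ge\Delta_m$ and (20) give

$$2<a_j<\tfrac{2m}{3}(x_j-x_{j+1}).$$

If $x_j\ge1$, then (19) with $\theta=e^{1-x_j}$ gives $a_j\ge e^{x_j-1}$. Thus $a_j\ge W(x_j)$ in all cases, where $W(x)=\max(2,e^{x-1})$. Since $W$ is nondecreasing,

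$$\int_{x_{j+1}}^{x_j}\frac{dx}{W(x)}\ge\frac{x_j-x_{j+1}}{W(x_j)}>\frac{3}{2m}.$$

Summing over $j=0,\dots,m-1$ yields $\frac32<\int_0^\infty dx/W(x)=1+\frac12\log2$, which is false. Hence $\Delta_m\le2k/\beta+2\zeta=6kK/m+2\zeta$. ∎

### B. Proof of (8)

**Lemma 2.** *If $h$ is the penalty (3) and $\nu$ is supported on a closed interval $\mathcal Z$ of length $\ell>0$, then $(h,\nu)$ is $3\rho\ell^2$-regular.*

*Proof.* By scaling, let $\rho=1$ and $\kappa=3\ell^2$. Put $\gamma(z)=|h'(x+z)-h'(x'+z)|=|\xi'(z)|$. Since $h'$ is nondecreasing and 1-Lipschitz, $\gamma$ is 1-Lipschitz and $D\ge\frac12\mathbb E[\gamma^2]$.

Let $c(w)=\min_{z\in\mathcal Z}h(w+z)$. This is half the squared distance to an interval, and $c'(w)=h'(w+z^*)$ for a minimizer $z^*\in\mathcal Z$. Fix $z\in\mathcal Z$. The difference $h'(w+z)-c'(w)$ is at most $\ell$ in absolute value, and it vanishes when $w+z$ is within limits. Hence

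$$|h'(w+z)-c'(w)|\le\ell\,h''(w+z)$$

for almost every $w$. Integrating between $x$ and $x'$,

$$|h(x+z)-h(x'+z)-c(x)+c(x')|\le\ell\,\gamma(z).$$

Since $c(x)-c(x')$ does not depend on $z$, we get $\mathbb E[\xi^2]\le\ell^2\mathbb E[\gamma^2]\le2\ell^2D$.

Let $\Gamma=\max_{\mathcal Z}\gamma$. The centred variable $\xi$ ranges over an interval of length at most $\ell\Gamma$.

- If $\Gamma<2\ell$, then $\xi\le\kappa$. The inequality $e^y\le1+y+\frac34y^2$ for $y\le1$ bounds the left side of (16) by $\frac34\mathbb E[\xi^2]/\kappa\le D/2$.
- If $\Gamma\ge2\ell$, then $\gamma\ge\Gamma/2$ on $\mathcal Z$, so $D\ge\Gamma^2/8$. Hoeffding's lemma bounds the left side of (16) by $\ell^2\Gamma^2/(8\kappa)\le D/3$. ∎

Under Assumption 1(a), every $\nu_{i,S}$ is supported on an interval of length $2s_i$. Lemma 1 with $\kappa_i=12\rho s_i^2$ and $\zeta_i=0$ gives (8).

### C. Proof of (9) and (10)

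**Lemma 3.** *If $h$ is convex and $\rho$-Lipschitz, and $\nu$ is log-concave with standard deviation at most $s$, then $(h,\nu)$ is $32\rho s$-regular.*

*Proof.* We may assume that $\nu$ has a density $p$, distribution function $N$ and median $z_0$. We use two standard properties.

First, the hazard rate $p/(1-N)$ is nondecreasing. Hence $p(z)\le2p(z')$ for $z\le z'\le z_0$.

Second, $\min(N,1-N)\le\sqrt3\,s\,p$ [15, Prop. 4.1]. By Fubini's theorem, every Lipschitz $w\ge0$ with $w(z_0)=0$ then satisfies

$$\mathbb E[w]\le\sqrt3\,s\,\mathbb E|w'|. \tag{21}$$

We begin with a single kink $h(y)=(y-y_0)_+$ and $\kappa_0=16s$. Adding an affine function to $h$ changes neither $\xi$ nor $D$. By reflection, we may therefore assume $l=x'-x>0$. Put

$$b=y_0-x',\qquad \mathcal S=(b,b+l),\qquad T(z)=\min\big((z-b)_+,l\big).$$

Then $\xi=\mathbb E[T]-T$ and $D=\mathbb E[T\mathbf 1_{\mathcal S}]$.

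Let $c=T(z_0)$ and $X=|T-c|$. For $z\ge b+c/2$ we have $X\le T$. For $b<z<b+c/2$, the mirror point $z'=2b+c-z$ lies in $\mathcal S$ and satisfies $z\le z'\le z_0$. Moreover, $X(z)=T(z')$ and $p(z)\le2p(z')$. Therefore $\mathbb E[X\mathbf 1_{\mathcal S}]\le3D$.

Now take the bounded function $w=X^2e^{X/\kappa_0}$. From $e^y\le1+ye^y$ we get $|w'|\le(2X+3w/\kappa_0)\mathbf 1_{\mathcal S}$ almost everywhere. Thus (21) gives

$$\mathbb E[w]\le\sqrt3\,s\,\big(6D+3\mathbb E[w]/\kappa_0\big).$$

For $Y=(c-T)/\kappa_0$ we have

$$\log\mathbb E\big[e^{Y-\mathbb E Y}\big]\le\mathbb E[e^Y-1-Y]\le\tfrac12\mathbb E\big[Y^2e^{|Y|}\big].$$

Combining the last two displays,

$$\kappa_0\log\mathbb E\big[e^{\xi/\kappa_0}\big]\le\frac{\mathbb E[w]}{2\kappa_0}\le\frac{3\sqrt3}{16-3\sqrt3}\,D\le\frac D2 .$$

For a general $h$, both $\xi$ and $D$ are integrals of their single-kink versions against the measure $h''(dy_0)$, which has mass at most $2\rho$. The functional $\xi\mapsto\log\mathbb E[e^\xi]$ is convex and vanishes at zero. Jensen's inequality gives (16) with $\kappa=2\rho\kappa_0$. ∎

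Conditional laws and marginals of a log-concave law are log-concave, so Lemma 3 applies to $\nu_{i,S}$. Lemma 1 with $\kappa_i=32\rho s_i$ and $\zeta_i=0$ gives (10).

For (9), absorb the terms with $\sigma_i=0$ into $f$, and let $\tau$ be the standard deviation of $\nu_{i,S}$. By Jensen's inequality and Borell's lemma [16, Ch. 2], there is a universal $C_0$ such that

$$\mathbb E[\tau^q]\le\mathbb E\big|d_i-\mathbb E[d_i]\big|^q\le(C_0q\sigma_i)^q\qquad\text{for all }q\ge2.$$

Take $q=2+\log(m/k)$, $s_i=eC_0q\sigma_i$ and $E_{i,S}=\{\tau>s_i\}$. Then

$$\mathbb E[\tau\mathbf 1_{E_{i,S}}]\le s_i^{1-q}\,\mathbb E[\tau^q]\le s_ie^{-q}\le s_ik/m .$$

The function $\xi$ is centred and $2\rho$-Lipschitz, so $|\xi(d_i)|\le2\rho\int|d_i-z|\,\nu_{i,S}(dz)$. The conditional mean of this bound is at most $2\sqrt2\,\rho\tau$. We can therefore use $\zeta_i=3\rho s_ik/m$ and $\kappa_i=32\rho s_i$ in Lemma 1, which gives (9). ∎

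## Appendix B: Proof of Corollary 1

**Lemma 4.** *If $\nabla g$ is $L$-Lipschitz, then $d\mapsto\sqrt{R(u,d)}$ is $\sqrt{L/2}$-Lipschitz for every $u\in\mathcal F$.*

*Proof.* Let $u^*$ be optimal for $d$. Put $\mu=\nabla g(Bu+d)$ and $\mu^*=\nabla g(Bu^*+d)$. By optimality, $u^*$ minimizes $f(w)+\mu^{*T}Bw$ over $\mathcal F$. Together with the convexity of $g$, this gives $v(d+e)\ge v(d)+\mu^{*T}e$ for every $e\in\mathbb R^n$. It also gives

$$R(u,d)\ge g(Bu+d)-g(Bu^*+d)-\mu^{*T}B(u-u^*)\ge\frac{\|\mu-\mu^*\|_2^2}{2L}.$$

Consequently,

$$R(u,d+e)\le R(u,d)+(\mu-\mu^*)^Te+\tfrac L2\|e\|_2^2\le\Big(\sqrt{R(u,d)}+\sqrt{L/2}\,\|e\|_2\Big)^2. \qquad ∎$$

Choose a finite product grid $\mathcal G$ in the box $\prod_i[c_i-s_i,c_i+s_i]$. Take it so fine that coordinatewise rounding moves any point of the box by at most $\vartheta\sqrt{2/\rho}$.

A rule assigns a point of $\mathcal F$ to each placement and each list of grid-valued readings. The rules form a compact convex set. For each $d'\in\mathcal G$, the loss averaged over the placement is continuous and convex in the rule.

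For every law on $\mathcal G$, some rule satisfies (8), and the placement probabilities do not depend on that law. By the minimax theorem, a single rule satisfies (8) at every $d'\in\mathcal G$. Apply this rule to the rounded readings of $\tilde d$. Lemma 4 with $L=\rho$ and Minkowski's inequality give (11). ∎

## Appendix C: Proof of Theorem 2

### A. Loss Caused by the Estimation Error

**Lemma 5.** *Under items 1 and 2 of Assumption 2, if $d\sim\mathcal N(x,P)$, then*

$$\min_{u\in\mathcal F}\mathbb E[J(u,d)]-\mathbb E[v(d)]\le\frac L2\sum_{i\le k}\lambda_i(P),$$

*where the sum is over the $k$ largest eigenvalues, or over all of them if $k>n$.*

*Proof.* We use the classical Gaussian interpolation. Suppose first that there is no constraint, and that $f$ and $g$ are smooth with bounded derivatives of every order at least two. Define

$$w(s,z)=\min_u\ f(u)+g_{(1-s)P}(Bu+z),\qquad \varphi(s)=\mathbb E\big[w(s,x+\sqrt s\,P^{1/2}Z)\big].$$

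The quantity to bound is $\varphi(0)-\varphi(1)$. By strong convexity and the implicit function theorem, the minimizer is smooth in $(s,z)$. Let $H$ be the Hessian of $g_{(1-s)P}$ at the minimizer, so that $0\preceq H\preceq LI$. The heat equation and differentiation of the optimality condition give

$$\partial_sw=-\tfrac12\mathrm{tr}(PH),\qquad\nabla_z^2w=H-M,\qquad M=HB(\nabla^2f+B^THB)^{-1}B^TH .$$

These derivatives are bounded. Gaussian integration by parts yields

$$\varphi'(s)=\mathbb E\big[\partial_sw+\tfrac12\mathrm{tr}(P\nabla_z^2w)\big]=-\tfrac12\mathbb E[\mathrm{tr}(PM)].$$

Now $0\preceq M\preceq H\preceq LI$ and $\mathrm{rank}\,M\le k$. Hence $\mathrm{tr}(PM)\le L\sum_{i\le k}\lambda_i(P)$, and integrating over $s$ proves the claim.

In general, replace $f$ and the constraint by $f+N\,\mathrm{dist}(\cdot,\mathcal F)^2$. Convolve this function and $g$ with Gaussians of covariance $N^{-2}I$. The results satisfy the hypotheses above with the same $\eta$ and $L$, and the convolutions change the functions uniformly by $O(1/N)$. As $N\to\infty$, the penalized minima increase to the constrained minima. Monotone convergence concludes the proof. ∎

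### B. Sensor Placement

**Lemma 6.** *Let $T=\sum_{i>j}\lambda_i+nr$. There are $m$ sensors such that the covariance $P_0$ of $d\sim\mathcal N(\bar d,\Sigma)$, given one reading from each, satisfies $P_0\preceq T(\sqrt m-\sqrt j)^{-2}I$.*

*Proof.* This is the lower barrier argument of [17], started from the prior precision. We may assume $\Sigma\succ0$. Indeed, $P_0$ and $T$ are continuous in $\Sigma$, and there are finitely many placements.

Put $\tau=(\sqrt{mj}-j)/T$, $\Phi_0=\mathrm{tr}(\Sigma^{-1}+\tau I)^{-1}$ and $h=1/(\Phi_0+nr)$. Starting from $Q=\Sigma^{-1}$ and $\ell=-\tau$, we maintain

$$Q\succ\ell I,\qquad\Phi:=\mathrm{tr}(Q-\ell I)^{-1}\le\Phi_0. \tag{22}$$

The eigenvalues $q_i$ of $Q-\ell I$ are at least $1/\Phi_0>h$. Thus $G=(Q-(\ell+h)I)^{-1}$ is positive definite. Let

$$E=\mathrm{tr}\,G-\Phi=h\sum_i\frac1{q_i(q_i-h)} .$$

By the Cauchy–Schwarz inequality and $h\Phi\le1$,

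$$E^2\le h\sum_i\frac1{q_i(q_i-h)^2}=\mathrm{tr}\,G^2-\frac Eh .$$

Therefore $\mathrm{tr}\,G^2\ge E(E+\Phi+nr)=E\sum_i(G_{ii}+r)$.

Place the next sensor at a bus $i$ that maximizes $(G^2)_{ii}/(G_{ii}+r)$. This ratio is at least $E$. The sensor adds $1/r$ to $Q_{ii}$, which lowers $\mathrm{tr}\,G$ by exactly this ratio, by the Sherman–Morrison formula. So (22) holds for the new $Q$ and $\ell+h$.

After $m$ steps, $P_0^{-1}=Q\succ(mh-\tau)I$. Reading $j/\tau$ as zero when $j=0$,

$$\frac1h\le\frac j\tau+T=\frac{T\sqrt m}{\sqrt m-\sqrt j}.$$

It follows that $mh-\tau\ge(\sqrt m-\sqrt j)^2/T$. ∎

### C. Proof of (13)

Let $R_P$ be the loss (4) with $g_P$ in place of $g$. The set-point $u_{(t)}$ depends only on readings before time $t$. Conditioning on these readings and using Lemma 5,

$$\mathbb E\big[R(u_{(t)},d_{(t)})\big]\le\mathbb E\big[R_P(u_{(t)},\hat d_{(t)})\big]+\frac L2\sum_{i\le k}\lambda_i(P). \tag{23}$$

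The filter is at least as accurate as the predictor that uses only the latest readings. So $P\preceq a^2P_0+\Sigma_l$. Since $\mathrm{tr}\,\Sigma_l\le\delta^2$, Lemma 6 bounds the last term of (23) by the first term of (13) plus $L\delta^2/2$.

It remains to bound $R_P$. The function $F(u)=f(u)+g_P(Bu+\hat d_{(t+1)})$ is $\eta$-strongly convex and has a $\Lambda$-Lipschitz gradient. The step (12) therefore satisfies

$$F(u_{(t+1)})\le F(w)+\tfrac{\Lambda-\eta}{2}\|w-u_{(t)}\|_2^2\qquad\text{for all }w\in\mathcal F .$$

Take $w=u_{(t)}+(u^*-u_{(t)})/\chi$, where $u^*$ minimizes $F$ over $\mathcal F$. Strong convexity cancels the quadratic term, and

$$R_P(u_{(t+1)},\hat d_{(t+1)})\le(1-1/\chi)\,R_P(u_{(t)},\hat d_{(t+1)}). \tag{24}$$

The process $\hat d_{(t)}$ is stationary, with covariance at most $\Sigma$. Given the readings before time $t$, the mean of $\hat d_{(t+1)}-\bar d$ is $a(\hat d_{(t)}-\bar d)$. Hence

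$$\mathbb E\|\hat d_{(t+1)}-\hat d_{(t)}\|_2^2=2(1-a)\,\mathrm{tr}\,\mathrm{Cov}(\hat d_{(t)})\le\delta^2 .$$

Put $z_t=\mathbb E[R_P(u_{(t)},\hat d_{(t)})]^{1/2}$ and $q=\sqrt{1-1/\chi}$. By (24), Lemma 4 applied to $g_P$, and Minkowski's inequality,

$$z_{t+1}\le q\big(z_t+\sqrt{L/2}\,\delta\big).$$

Since $q/(1-q)\le2\chi$, we obtain $\limsup_t z_t^2\le2\chi^2L\delta^2$. Inserting this into (23) and using $\chi\ge1$ proves (13). ∎

## Appendix D: Proof of Theorem 3

### A. Proof of (14)

First ignore the constraint. Let $\bar d_l$ be the average of the $d_i$ on busbar $l$. The loss is then

$$R(u,d)=\frac{\rho p}{2}\sum_{l=1}^k(u_l+\bar d_l)^2 .$$

At least $n-m\ge n/2$ customers are unmetered, and their loads are independent of all readings. Each adds $\sigma^2/p^2$ to the conditional variance of one $\bar d_l$. Hence every controller has

$$\mathbb E[R(u,d)]\ge\frac{\rho p}2\cdot\frac n2\cdot\frac{\sigma^2}{p^2}=\frac{\rho k\sigma^2}4>\frac1{12}\,\frac km\,\rho n\sigma^2,$$

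where the last step uses $n<2m+k\le3m$.

The constraint cannot lower the best achievable cost of a controller. Its effect on $\mathbb E[v(d)]$ tends to zero as $\bar u\to\infty$, by dominated convergence. This proves (14).

### B. Proof of (15)

Let $\mu=\mathbb E[(d_i)_+]$. For both load laws, $\mu^2\ge\sigma^2/(2\pi)$. The unconstrained optimum is nonnegative and satisfies

$$u^*=\frac1n\sum_i(d_i-u^*)_+\ge\frac1n\sum_i(d_i)_+-u^* .$$

Its mean is thus at least $\mu/2$. For large $\bar u$, the constrained optimum has mean at least $0.49\mu$.

Let $\hat d_i$ be the conditional mean of $d_i$ used at time $t$. It is zero at unmetered buses. At metered buses, $\mathbb E[(\hat d_i)_+]\le\mu$ by Jensen's inequality. Since $u_{(t)}\ge0$ and $\alpha\rho n\le1$, the update (6) gives

$$u_{(t+1)}\le(1-\alpha\rho n)\,u_{(t)}+\alpha\rho\sum_i(\hat d_i)_+ .$$

Therefore $\limsup_t\mathbb E[u_{(t)}]\le\mu m/n\le\mu/4$.

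Finally, $J(\cdot,d)$ is $\rho n$-strongly convex. So the loss is at least $\rho n/2$ times the squared distance to the constrained optimum. Jensen's inequality yields

$$\liminf_{t\to\infty}\mathbb E\big[R(u_{(t)},d_{(t)})\big]\ge\frac{\rho n}2(0.24\mu)^2\ge\frac{\rho n\sigma^2}{220}. \qquad ∎$$
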